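\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Sharp damping conditions for second order asymptotical regularization with discrepancy principles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which dampings $\eta(t)$ second order asymptotical regularization, stopped by Morozov's or by the total energy discrepancy principle, converges as the noise vanishes. For an elliptic inverse source problem, Zhang and Gong obtained weak convergence for constant $\eta\ge1$ and for $\eta=r/t$ with $r>3$. For initial velocities orthogonal to the null space, we prove strong convergence for a class of measurable dampings that contains $r/t$ for all $r\ge2$. The threshold is exact: if $0<r<2$ and the source region stays away from the boundary, then suitable initial values and boundary noise make the stopped solutions unbounded, whichever root of the discrepancy functions is used. For dampings that are eventually monotone or bounded away from zero, we give explicit necessary and sufficient conditions for weak, and for strong, convergence for all bounded linear operators. The two conditions differ, for instance at $\eta=2/t$. In the same class we characterize order optimality under H\"older source conditions.

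\medskip\noindent
\emph{Keywords:} Inverse source problems; Asymptotical regularization; Discrepancy principle; Time-dependent damping; Convergence; Saturation.
\end{abstract}

\section{Introduction}

Let $\Omega$ be a bounded domain in $\mathbb R^2$ or $\mathbb R^3$ with $C^\infty$ boundary $\Gamma$, and let $\Omega_0\subset\Omega$ be open and non-empty. Our model problem is to recover a source $p$, in $P=L^2(\Omega_0)$ or $P=H^1(\Omega_0)$, from the Cauchy data $g_1,g_2$ in
\begin{equation}\label{BVP}
-\triangle u+u=p\chi_{\Omega_0}\ \text{ in }\Omega,\qquad u=g_1,\quad \partial_{\mathbf n}u=g_2\ \text{ on }\Gamma .
\end{equation}
The coupled complex boundary method of \citet{Cheng} replaces the two boundary conditions by $\partial_{\mathbf n}u+iu=g_2+ig_1$. By the Lax--Milgram lemma, the solution $u(p,g_1,g_2)$ of this Robin problem defines a bounded map from $P\times L^2(\Gamma)^2$ to the complex space $H^1(\Omega)$. A source solves \eqref{BVP} exactly when this solution is real. With $Kp=\operatorname{Im}u(p,0,0)$, $y=-\operatorname{Im}u(0,g_1,g_2)$ and $Y=L^2(\Omega)$, the problem takes the form
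\begin{equation}\label{Op}
Kp=y,\qquad y\in\mathcal R(K),\qquad \|y^\delta-y\|\le\delta .
\end{equation}
Here $y^\delta$ is computed from boundary data satisfying
\begin{equation}\label{bnoise}
\|g_l^\delta-g_l\|_{L^\infty(\Gamma)}\le\delta/C_0,\qquad l=1,2,
\end{equation}
and $C_0$ is a fixed constant for which \eqref{bnoise} implies $\|y^\delta-y\|\le\delta$. We also consider \eqref{Op} for any bounded linear operator $K\ne0$ between real Hilbert spaces $P$ and $Y$, with arbitrary noise of norm at most $\delta$.

Second order asymptotical regularization (SOAR) follows the flow
\begin{equation}\label{Flow}
\ddot p^\delta+\eta(t)\dot p^\delta+K^*(Kp^\delta-y^\delta)=0,\qquad p^\delta(0)=p_0,\quad\dot p^\delta(0)=\dot p_0,
\end{equation}
and stops at a root of one of the functions
\begin{equation}\label{chi}
\chi(T)=\|Kp^\delta(T)-y^\delta\|-\tau\delta,\qquad
\chi_{TE}(T)=\|Kp^\delta(T)-y^\delta\|^2+\|\dot p^\delta(T)\|^2-\tau^2\delta^2,
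\end{equation}
where $\tau>1$ is fixed. These rules are Morozov's and the total energy discrepancy principle. The main theorem of \citet[Section 4]{ZG} states that for \eqref{BVP} the stopped solutions converge weakly to an exact source if $\eta\ge1$ is constant, or if $\eta=r/t$ on $[1,\infty)$ with $r>3$. We shift the time and write the second damping as $r/(1+t)$.

More is known for these two families, since the flow can then be written with exponentials or Bessel functions. \citet{ZH} proved order optimal rates in norm under both principles for every constant $\eta>0$. \citet{BDES} proved strong convergence and optimal rates for constant damping and for $r/t$, started at rest at $t=0$. For the latter flow, \citet{GHZ} give order optimality of Morozov's principle for source exponents $0<\mu\le(r-2)/4$. \citet{Kindermann} proved the corresponding result for Nesterov's iteration, and \citet{GH} treat both families in finite dimensions. The condition $r>2$ reflects the classical requirement that the qualification exceed $1/2$ \citep[Section 4.3]{EHN}. Thus strong convergence for constant damping and for $r>2$ should be regarded as known. We are not aware of earlier results on the endpoint $r=2$, on the necessity of such a restriction, or on the stopped flow with a general damping.

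In this paper $\eta:[0,\infty)\to[0,\infty)$ is any locally integrable function. Our conditions involve only
\begin{equation}\label{mtheta}
m(t)=\exp\int_0^t\eta(s)\,ds,\qquad \theta(t)=1+\int_0^t\frac1{m(s)}\int_0^sm(s')\,ds'\,ds .
\end{equation}
A positive function $f$ is \emph{almost increasing} if $f(s)\le Cf(t)$ for all $0\le s\le t$. We call $\eta$ \emph{tame} if $\min\{\eta,\eta_0\}$ is non-increasing on $[t_1,\infty)$ for some $\eta_0>0$ and $t_1\ge0$. Every eventually monotone damping is tame, and so is every damping with $\liminf_{t\to\infty}\eta(t)>0$, however irregular. For $\dot p_0\perp\mathcal N(K)$ we prove the following; Remark \ref{velocity} covers other initial velocities.

\begin{enumerate}
\item For problem \eqref{BVP}, SOAR converges \emph{strongly} if $\theta\to\infty$ and either $m/\theta$ is eventually non-decreasing, or $\eta$ is tame and $m/\theta$ is almost increasing (Theorem \ref{ThmNoisy}). This includes $r/(1+t)$ for all $r\ge2$. For $0<r<2$ and $\overline{\Omega_0}\subset\Omega$, even weak convergence fails for suitable initial values and noise, whichever root is chosen (Theorem \ref{ThmSource}).
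\item For tame $\eta$, SOAR converges weakly for all problems \eqref{Op} \emph{if and only if} $\theta\to\infty$ and $m/\theta$ is almost increasing. It converges strongly for all of them if and only if, in addition, $m/\theta\to\infty$ (Theorem \ref{ThmIff}). The criterion is the same for both principles and for every way of choosing the root.
\item For tame $\eta$ with $m,\theta\to\infty$ and for $\dot p_0=0$, SOAR is order optimal for all operators at the source exponent $\mu>0$ if and only if $m/\theta^{2\mu+1}$ is almost increasing. This follows from upper and lower bounds for the worst case error that remain valid beyond saturation (Theorem \ref{ThmRates}).
\end{enumerate}

Several of our tools have a history. The condition $\theta\to\infty$ is the criterion of \citet{Smith} for asymptotic stability of one oscillator whose damping is bounded away from zero; see also \citet{HKT}. Splitting into an overdamped and an oscillatory zone is standard for damped wave equations, where $2/t$ is known to be critical for energy decay \citep{W04,W06,W07}; measurable dampings of order $1/t$ are studied by \citet{GG}. Lemma \ref{LemMono} is a version, uniform in the frequency, of a familiar energy estimate \citep[cf.][]{CEG}. The passage from filter bounds to upper error bounds follows \citet{EHN}. For the negative results, the main difficulty is that the residual oscillates, so that $\chi$ may have an early root. We exclude this by a union bound of the kind used in metric Diophantine approximation, and by an identity from the theory of Krein systems \citep{Denisov}.

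Section 2 collects properties of the flow. Sections 3 and 4 prove convergence for exact and for noisy data. Section 5 contains the converse results and the rates. Examples are given in Section 6 and conclusions in Section 7. Two auxiliary lemmas are proved in the appendices.

\section{Properties of the damped flow}

Equation \eqref{Flow} is linear with locally integrable coefficients, so it has a unique global solution with locally absolutely continuous velocity. We write $p(t)$ for the solution with exact data, and put
\[
D_M(t)=\|Kp(t)-y\|,\qquad D_E(t)=\big(D_M(t)^2+\|\dot p(t)\|^2\big)^{1/2}.
\]
The same quantities for $p^\delta$ and $y^\delta$ are $D_M^\delta$ and $D_E^\delta$. Throughout, $\Lambda=\|K\|^2$, $\lambda\in[0,\Lambda]$ and $\sigma=\sqrt\lambda$. Positive constants $c,C$ may change from line to line. They do not depend on the time variables, on $\lambda$ or on $\delta$ unless we say so.

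Consider the scalar equation and its energy,
\begin{equation}\label{scalar}
\ddot\xi+\eta\dot\xi+\lambda\xi=0,\qquad E=\lambda\xi^2+\dot\xi^2 .
\end{equation}
Let $\rho(t,\lambda)$ and $\tilde\rho(t,\lambda)$ be the solutions with initial values $(1,0)$ and $(0,1)$, and let $E_\rho$ and $E_{\tilde\rho}$ be their energies. If $K^\dagger y$ denotes the minimum norm solution, then
\begin{equation}\label{rep}
p(t)=K^\dagger y+\rho(t,K^*K)(p_0-K^\dagger y)+\tilde\rho(t,K^*K)\dot p_0 .
\end{equation}
Let $\nu$ and $\tilde\nu$ be the spectral measures of $p_0-K^\dagger y$ and $\dot p_0$ with respect to $K^*K$. Then
\begin{equation}\label{Dspec}
D_E^2\le2\int E_\rho\,d\nu+2\int E_{\tilde\rho}\,d\tilde\nu;\qquad
D_E^2=\int E_\rho\,d\nu,\quad D_M^2=\int\lambda\rho^2\,d\nu\quad\text{if }\dot p_0=0 .
\end{equation}

\begin{lemma}\label{LemBasic}
\begin{itemize}
\item[(i)] The function $G=\theta-\dot\theta^2/2$ satisfies $\dot G=\eta\dot\theta^2$ and $1\le G\le\theta$. Hence $0\le\dot\theta\le\sqrt{2\theta}$, the function $\sqrt\theta$ is $1$-Lipschitz, and $\theta\le(1+t)^2$.
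\item[(ii)] For $s\le t$ we have $(m(s)/m(t))^2E(s)\le E(t)\le E(s)$.
\item[(iii)] We have $|\rho|\le1$ and $1-\rho\le\lambda(\theta-1)$. If $\lambda\theta(t)\le1/2$, then $\rho(t,\lambda)\ge1/2$ and $1-\rho(t,\lambda)\ge\lambda(\theta(t)-1)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Assertion (i) follows from $\ddot\theta+\eta\dot\theta=1$ and $G(0)=1$. Assertion (ii) follows from $\dot E=-2\eta\dot\xi^2\in[-2\eta E,0]$. It gives $|\rho|\le1$ for $\lambda>0$, while $\rho(t,0)=1$. Finally, \eqref{scalar} is equivalent to
\begin{equation}\label{inteq}
\dot\xi(t)=\frac{\dot\xi(0)}{m(t)}-\frac{\lambda}{m(t)}\int_0^tm\xi\,ds .
\end{equation}
For $\xi=\rho$, inserting $\rho\le1$ and integrating gives $1-\rho\le\lambda(\theta-1)$. If $\lambda\theta(t)\le1/2$, then $\rho\ge1/2$ on $[0,t]$, and inserting this gives the last inequality.
\end{proof}

The next proposition shows that $\sqrt\theta$ bounds the amplification of noise. Put $R_t=g_t(K^*K)K^*$, where $g_t(\lambda)=(1-\rho(t,\lambda))/\lambda$ is extended continuously to $\lambda=0$.

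\begin{proposition}\label{PropNoise}
We have $p^\delta(t)=p(t)+R_t(y^\delta-y)$, and
\begin{equation}\label{stab}
\|R_t\|\le\sqrt{2\theta(t)},\qquad|D_M^\delta-D_M|\le\delta,\qquad|D_E^\delta-D_E|\le\delta .
\end{equation}
If $\theta\to\infty$, then $\theta(t)^{-1/2}R_t$ and $\theta(t)^{-1/2}R_t^*$ tend to zero in the strong operator topology.
\end{proposition}

\begin{proof}
Both $z=p^\delta-p$ and $R_t(y^\delta-y)$ solve \eqref{Flow} with zero initial values and data $y^\delta-y$, so they coincide. The function $\|Kz-(y^\delta-y)\|^2+\|\dot z\|^2$ has derivative $-2\eta\|\dot z\|^2$ and is therefore at most $\delta^2$. The triangle inequality gives the last two bounds in \eqref{stab}. By Lemma \ref{LemBasic}(iii), $\lambda g_t(\lambda)^2/\theta\le\min\{2,4/(\lambda\theta)\}$ for $\lambda>0$, and the left side vanishes at $\lambda=0$. The other assertions follow from the spectral theorem and dominated convergence.
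\end{proof}

\begin{definition}\label{DefAdm}
The damping is \emph{admissible} if $\theta\to\infty$ and one of the following holds:
\begin{itemize}
\item[(I)] $m/\theta$ is eventually non-decreasing;
\item[(II)] $\eta$ is tame and $m/\theta$ is almost increasing.
\end{itemize}
It is \emph{strictly admissible} if $\theta\to\infty$ and either $m/\theta^a$ is eventually non-decreasing for some $a>1$, or (II) holds and $m/\theta\to\infty$.
\end{definition}

Note that $m/\theta^a$ is non-decreasing on an interval exactly when $\eta\ge a\dot\theta/\theta$ almost everywhere on it. A positive continuous function that is eventually non-decreasing is almost increasing. For $a>0$ we also define
\begin{equation}\label{omega}
\omega_a(t)=\frac1{m(t)}\max_{0\le s\le t}\frac{m(s)}{\theta(s)^a}.
\end{equation}
Then $\theta^{-a}\le\omega_a\le1$, and $\theta^a\omega_a$ is bounded if and only if $m/\theta^a$ is almost increasing.

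\section{Convergence for noise-free data}

We estimate the energy in \eqref{scalar} uniformly in $\lambda$, in two situations that correspond to the cases of Definition \ref{DefAdm}.

\subsection{Case I: comparison of $\eta$ with $a\dot\theta/\theta$}

\begin{lemma}\label{LemComp}
Let $a>0$, $s\le t$ and $\lambda\theta(s)\ge8(1+a)^2$. There is $C_a$, depending only on $a$, such that every solution of \eqref{scalar} satisfies
\begin{align*}
\theta(t)^aE(t)&\le C_a\,\theta(s)^aE(s)&&\text{if }\eta\ge a\dot\theta/\theta\text{ a.e.\ on }(s,t),\\
\theta(t)^aE(t)&\ge C_a^{-1}\theta(s)^aE(s)&&\text{if }\eta\le a\dot\theta/\theta\text{ a.e.\ on }(s,t).
\end{align*}
\end{lemma}

\begin{proof}
Put $b=a\dot\theta/\theta$ and
\[
\mathcal L=E+b\,\xi\dot\xi-\frac a{2\theta}\,\xi^2 .
\]
We have $b\le a\sqrt{2/\theta}$, $|\xi\dot\xi|\le E/(2\sigma)$ and $\xi^2\le E/\lambda$. Hence $|\mathcal L-E|\le E/2$ on $[s,\infty)$. Since $\dot b=a/\theta-\eta b-b^2/a$, differentiation gives
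\[
\dot{\mathcal L}=(b-2\eta)\dot\xi^2-b\lambda\xi^2-\Big(2\eta b+\frac{b^2}a\Big)\xi\dot\xi+\frac b{2\theta}\xi^2 .
\]
Adding $b\mathcal L$ and completing the square, we find
\begin{equation}\label{Lyap}
\theta^{-a}\frac d{dt}(\theta^a\mathcal L)=-2(\eta-b)\Big(\dot\xi+\frac b2\xi\Big)^2
+\frac{(\eta-b)b^2}2\xi^2-\Big(1+\frac1a\Big)b^2\xi\dot\xi+\frac{(1-a)b}{2\theta}\xi^2 .
\end{equation}
The sum of the last three terms is at most $hE\le2h\mathcal L$ in absolute value, where
\[
h=\frac{\eta b^2+b^3}{2\lambda}+\Big(1+\frac1a\Big)\frac{b^2}{2\sigma}+\frac{|1-a|\,b}{2\lambda\theta}.
\]
From $\dot\theta\le\sqrt{2\theta}$ we obtain
\[
\int_s^tb^3\le\frac{2a^3}{\theta(s)},\qquad\int_s^tb^2\le\frac{2\sqrt2\,a^2}{\sqrt{\theta(s)}},\qquad\int_s^t\frac b\theta\le\frac a{\theta(s)} .
\]
For the term containing $\eta$, Lemma \ref{LemBasic}(i) and integration by parts give
\[
\frac1{a^2}\int_s^t\eta b^2=\int_s^t\frac{\dot G}{\theta^2}=\Big[\frac G{\theta^2}\Big]_s^t+2\int_s^t\frac{G\dot\theta}{\theta^3}\le\frac1{\theta(t)}+2\int_s^t\frac{\dot\theta}{\theta^2}\le\frac2{\theta(s)} .
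\]
As $\lambda\theta(s)\ge1$, the integral $\int_s^th$ is bounded in terms of $a$ alone. The first term on the right of \eqref{Lyap} has the sign of $b-\eta$. Both claims now follow from Gronwall's inequality.
\end{proof}

\subsection{Case II: $\eta$ is tame}

\begin{lemma}\label{LemMono}
Let $\lambda>0$. If $\eta$ is non-increasing and $\eta\le\sigma$ on $(s,t)$, then
\[
\tfrac19\,m(s)E(s)\le m(t)E(t)\le9\,m(s)E(s).
\]
\end{lemma}

\begin{proof}
Solutions depend continuously on $\eta\in L^1(s,t)$, so we may assume that $\eta$ is smooth. Then $\mathcal L=E+\eta\xi\dot\xi$ satisfies $E/2\le\mathcal L\le3E/2$ and $\frac d{dt}(m\mathcal L)=m\dot\eta\,\xi\dot\xi$. The right side is at most $(|\dot\eta|/\sigma)\,m\mathcal L$ in absolute value, and $\int_s^t|\dot\eta|\le\sigma$. So $m\mathcal L$ changes by a factor between $\mathrm e^{-1}$ and $\mathrm e$, and $3\mathrm e<9$.
\end{proof}

For tame $\eta$ we fix $\epsilon\in(0,1]$ with $\epsilon\sqrt\Lambda<\eta_0$. By the definition of tameness, for $t_1\le s\le t$ and $0<\lambda\le\Lambda$ there is $t_*\in[s,t]$ such that
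\begin{equation}\label{split}
\eta>\epsilon\sigma\ \text{ on }(s,t_*),\qquad\eta\text{ is non-increasing and }\eta\le\epsilon\sigma\ \text{ on }(t_*,t).
\end{equation}
This lets us join the two lemmas.

\begin{proposition}\label{PropUpper}
Let $a>0$, and let $\eta$ be tame or $m/\theta^a$ be eventually non-decreasing. Let $0<\lambda\le\Lambda$, and let $t_0=0$ or $\lambda\theta(t_0)\le1/2$. Then every solution of \eqref{scalar} satisfies
\[
\lambda^aE(t)\le C\,\omega_a(t)E(t_0),\qquad t\ge t_0 .
\]
\end{proposition}

\begin{proof}
If $\eta$ is not tame, set $\epsilon=1$ and choose $t_1$ so that $m/\theta^a$ is non-decreasing on $[t_1,\infty)$. Put $L=8(1+a)^2\epsilon^{-2}+\Lambda\theta(t_1)$. If $\lambda\theta(t)\le L$, the claim follows from $E(t)\le E(t_0)$ and $\theta^{-a}\le\omega_a$.

Otherwise there is $s\in(\max\{t_0,t_1\},t)$ with $\lambda\theta(s)=L$. On $[s,\infty)$ we have $a\dot\theta/\theta\le a\sqrt{2/\theta}\le\epsilon\sigma$. Take $t_*$ from \eqref{split} if $\eta$ is tame, and $t_*=t$ if not. Then $\eta\ge a\dot\theta/\theta$ a.e.\ on $(s,t_*)$. Lemma \ref{LemMono} on $(t_*,t)$ and Lemma \ref{LemComp} on $(s,t_*)$ give
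\[
\lambda^aE(t)\le9\,\frac{m(t_*)}{m(t)}\cdot\frac{C_aL^a}{\theta(t_*)^a}\,E(s)\le9C_aL^a\,\omega_a(t)E(t_0).\qedhere
\]
\end{proof}

We can now treat both cases together.

\begin{theorem}\label{ThmExact}
Let $\eta$ be admissible. Then $\beta=\int_0^\infty dt/m(t)$ is finite, and $p(t)$ converges strongly to the solution $p^\dagger$ of $Kp=y$ nearest to $p_0+\beta\dot p_0$. Moreover, $\theta D_E^2$ is bounded. If $\eta$ is strictly admissible, then $\theta D_E^2\to0$.
\end{theorem}

\begin{proof}
Since $m/\theta$ is almost increasing, we have $m\ge c\theta$ and $\omega_1\le C/\theta$. The function $M=\int_0^tm=m\dot\theta$ satisfies $\frac d{dt}M^2=2m^2\dot\theta\ge c\theta^2\dot\theta$. Thus $M^2\ge c(\theta^3-1)$, and $\int_1^\infty dt/m=\int_1^\infty\dot\theta\,dt/M<\infty$.

We claim that solutions of \eqref{scalar} with $|\xi(0)|,|\dot\xi(0)|\le1$ satisfy
\begin{equation}\label{unif}
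\xi(t)^2+\theta(t)E(t)\le C,\qquad t\ge0,\quad0\le\lambda\le\Lambda .
\end{equation}
If $\lambda\theta(t)\le1/2$, integration of \eqref{inteq} gives $\max_{[0,t]}|\xi|\le1+\beta+\frac12\max_{[0,t]}|\xi|$. So $|\xi|\le2(1+\beta)$ and $|\dot\xi|\le1/m+C\lambda\dot\theta\le C\theta^{-1/2}$, which proves \eqref{unif}. If $\lambda\theta(t)>1/2$, choose $t_0$ with $\lambda\theta(t_0)=1/2$, or $t_0=0$ when $\lambda>1/2$. In both cases $E(t_0)\le C\lambda$. Proposition \ref{PropUpper} with $a=1$ gives $\theta(t)E(t)\le C$, and $\xi^2\le E/\lambda\le2\theta E$ at time $t$.

By \eqref{unif}, $\xi(t)\to0$ for each $\lambda>0$. For $\lambda=0$ we have $\xi(t)\to\xi(0)+\beta\dot\xi(0)$. Dominated convergence in \eqref{rep} yields $p(t)\to p^\dagger$, and \eqref{Dspec} shows that $\theta D_E^2$ is bounded.

Let $\eta$ be strictly admissible. By \eqref{Dspec} and \eqref{unif}, it suffices to show $\theta E\to0$ for each fixed $\lambda$. For $\lambda=0$ this follows from $E\le m^{-2}$. Let $\lambda>0$. If $m/\theta^a$ is eventually non-decreasing for some $a>1$, then $E=O(\theta^{-a})$ by Lemma \ref{LemComp}. This covers the case $\liminf\eta>0$, because $\dot\theta/\theta\to0$. In the remaining case $\eta$ is tame and eventually decreases to zero. Then $E=O(1/m)=o(1/\theta)$ by Lemma \ref{LemMono}.
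\end{proof}

\section{Convergence for noisy data}

We treat both functions in \eqref{chi} and all their roots at once.

\begin{definition}
If $\chi_{TE}(0)\ge0$, a \emph{discrepancy time} is any $T\ge0$ with $\chi(T)\le0\le\chi_{TE}(T)$, and an \emph{energy time} is any root of $\chi_{TE}$. If $\chi_{TE}(0)<0$, both terms mean $T=0$.
\end{definition}

Since $\chi_{TE}$ is non-increasing and $D_M^\delta\le D_E^\delta$, every root of $\chi$ or of $\chi_{TE}$ is a discrepancy time. So is the first time at which $\chi\le0$.

\begin{lemma}\label{LemRoot}
If $D_E(t)\to0$, then an energy time and a first time with $\chi\le0$ exist. For any damping, every discrepancy time $T$ satisfies
\begin{equation}\label{sandwich}
D_M(T)\le(\tau+1)\delta,\qquad\text{and}\qquad D_E(T)\ge(\tau-1)\delta\ \text{ if }T>0 .
\end{equation}
\end{lemma}

\begin{proof}
If $D_E\to0$, then $\limsup_{t\to\infty}D_E^\delta(t)\le\delta<\tau\delta$ by \eqref{stab}, and existence follows by continuity. The bounds \eqref{sandwich} also follow from \eqref{stab}.
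\end{proof}

\begin{theorem}[Convergence for noisy data]\label{ThmNoisy}
Let $\eta$ be admissible, let $\dot p_0\perp\mathcal N(K)$, and let $p^\dagger$ be the solution of $Kp=y$ nearest to $p_0$. Let $\delta_n\to0$ and $\|y^{\delta_n}-y\|\le\delta_n$. Then discrepancy times $T_n$ exist, and for every choice of them $p^{\delta_n}(T_n)$ converges weakly to $p^\dagger$. The convergence is strong in each of the following cases:
\begin{itemize}
\item[(i)] $\eta$ is strictly admissible;
\item[(ii)] the vectors $(y^{\delta_n}-y)/\delta_n$ lie in a compact subset of $Y$;
\item[(iii)] the equation is the inverse source problem \eqref{BVP} with noise \eqref{bnoise}.
\end{itemize}
\end{theorem}

\begin{proof}
Existence follows from Theorem \ref{ThmExact} and Lemma \ref{LemRoot}. By a subsequence argument we may assume $T_n\to T\in[0,\infty]$.

If $T<\infty$, then $p^{\delta_n}(T_n)\to p(T)$ by \eqref{stab}, and $Kp(T)=y$ by \eqref{sandwich}. By \eqref{rep}, $p(T)-p_0\perp\mathcal N(K)$. Hence $p(T)=p^\dagger$.

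If $T=\infty$, then $p(T_n)\to p^\dagger$. Write
\[
p^{\delta_n}(T_n)-p(T_n)=\gamma_nS_nv_n,\qquad\gamma_n=\delta_n\sqrt{\theta(T_n)},\quad S_n=\frac{R_{T_n}}{\sqrt{\theta(T_n)}},\quad v_n=\frac{y^{\delta_n}-y}{\delta_n}.
\]
For large $n$, \eqref{sandwich} gives $\gamma_n\le\sqrt{\theta(T_n)}\,D_E(T_n)/(\tau-1)$. By Theorem \ref{ThmExact}, $\gamma_n$ is bounded, and it tends to zero in case (i). Since $\|S_nv_n\|\le\sqrt2$, this settles (i). For each $v\in P$, Proposition \ref{PropNoise} gives $|(S_nv_n,v)|\le\|S_n^*v\|\to0$, which proves weak convergence. The operators $S_n$ are uniformly bounded and tend to zero strongly, hence uniformly on compact sets. This settles (ii). In case (iii) the $v_n$ are bounded in $H^1(\Omega)$, so (ii) applies by Rellich's theorem.
\end{proof}

\begin{remark}\label{velocity}
Let $\dot p_0$ be arbitrary and take $p^\dagger$ from Theorem \ref{ThmExact}. Orthogonality was used only to identify $p(T)$ when $T<\infty$. That case cannot occur if $Kp(t)\ne y$ for all $t$. For energy times it forces $D_E(T)=0$, and hence $p\equiv p^\dagger$. In these two situations the theorem holds unchanged. Otherwise every subsequence still has a further subsequence that converges, in the stated sense, to an exact solution. This solution is $p^\dagger$ or a point $p(T)$.
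\end{remark}

\section{Sharpness of the conditions and convergence rates}

\subsection{The inverse source problem}

In this subsection we assume that, for some $0<a_0\le a_1<1$,
\begin{equation}\label{sub}
a_0\,\dot\theta/\theta\le\eta\le a_1\,\dot\theta/\theta\qquad\text{for all large }t .
\end{equation}
This holds for $\eta=r/(1+t)$ with $0<r<2$, see Example \ref{ExN}. Under \eqref{sub} we have $m\le C\theta$. Together with $m\dot\theta=\int_0^tm\ge t$, this gives $\theta\dot\theta\ge ct$, so $\theta\ge c(1+t)$. Lemma \ref{LemBasic}(ii), Lemma \ref{LemComp} and Proposition \ref{PropUpper} then give, for $0<\lambda\le\Lambda$,
\begin{equation}\label{twosided}
c_\lambda\,\theta(t)^{-a_1}E(0)\le E(t)\le C\,(\lambda\theta(t))^{-a_0}E(0),\qquad t\ge0,
\end{equation}
where only $c_\lambda>0$ depends on $\lambda$. The next lemma, proved in Appendix A, transfers the lower bound from the energy to the residual.

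\begin{lemma}\label{LemPhase}
Let \eqref{sub} hold, let $a\in(a_1,1)$, and let $K$ be compact of infinite rank. There are $p_0$ and $\dot p_0\perp\mathcal N(K)$ such that $p(t)$ is bounded and $D_M(t)\ge c\,\theta(t)^{-a/2}$ for all $t\ge0$.
\end{lemma}

The noise in \eqref{bnoise} cannot point in an arbitrary direction of $Y$. The following lemma shows that it reaches the singular directions with only a small loss.

\begin{lemma}\label{LemPDE}
Let $\overline{\Omega_0}\subset\Omega$. The operator $K$ of problem \eqref{BVP} is compact and has infinite rank. Let $(\sigma_j;\varphi_j,\psi_j)$ be its singular system, with $K\varphi_j=\sigma_j\psi_j$, and let $\gamma>0$. There is $c>0$ such that, for all $j$ and $\delta$, some boundary data satisfying \eqref{bnoise} give $y^\delta-y=c\,\delta\sigma_j^\gamma\psi_j$.
\end{lemma}

\begin{proof}
The operator is compact because it is bounded into $H^1(\Omega)$. If $Kp=0$, then $u=u(p,0,0)$ is real, so $u=\partial_{\mathbf n}u=0$ on $\Gamma$. Green's formula gives $\int_{\Omega_0}p(x)\exp(d\cdot x)\,dx=0$ for every unit vector $d$. These functionals are linearly independent on $P$, so $\mathcal N(K)$ has infinite codimension.

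For any $p$, the function $u=u(p,0,0)$ solves $-\triangle u+u=0$ near $\Gamma$, with $\partial_{\mathbf n}u=-iu$. Its imaginary part solves the homogeneous equation in all of $\Omega$. By boundary and interior elliptic regularity, $K:P\to H^k(\Omega)$ is bounded for every $k$. Hence $\|\psi_j\|_{H^k}\le C_k/\sigma_j$, while $\|\psi_j\|_{L^2}=1$. For $k\ge\max\{3,3/\gamma\}$, Sobolev embedding and interpolation give
\[
\|\psi_j\|_{C^1(\overline\Omega)}\le C\|\psi_j\|_{H^3}\le C\sigma_j^{-3/k}\le C\sigma_j^{-\gamma}.
\]
Put $g_1^\delta=g_1-\alpha\,\partial_{\mathbf n}\psi_j$ and $g_2^\delta=g_2+\alpha\psi_j$. Since $-\triangle\psi_j+\psi_j=0$, the Robin solution changes by $-i\alpha\psi_j$, so $y^\delta-y=\alpha\psi_j$. Condition \eqref{bnoise} holds for $\alpha=c\,\delta\sigma_j^\gamma$ with $c$ small.
\end{proof}

\begin{theorem}[Divergence for the source problem]\label{ThmSource}
Let $\overline{\Omega_0}\subset\Omega$, let \eqref{BVP} be solvable, and let $\eta$ satisfy \eqref{sub}. There are $p_0$, $\dot p_0\perp\mathcal N(K)$, and boundary data satisfying \eqref{bnoise} with $\delta_j\to0$, such that discrepancy times exist and
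\[
\inf\big\{\|p^{\delta_j}(T)\|:\ T\text{ is a discrepancy time}\big\}\to\infty .
\]
If the infimum is restricted to energy times, one can take $\dot p_0=0$ and any $p_0$ that is not an exact source.
\end{theorem}

\begin{proof}
Fix $a\in(a_1,1)$. For the first claim take the initial values of Lemma \ref{LemPhase} and put $D=D_M$. For the second put $D=D_E$, and apply the lower bound in \eqref{twosided} to one non-zero singular component of $p_0-K^\dagger y$. In both cases $p(t)$ is bounded and $D(t)\ge c_0\theta(t)^{-a/2}$ for some $c_0>0$. By \eqref{Dspec}, \eqref{twosided} and dominated convergence, $D_E\to0$. So the terminating times exist.

By the upper bound in \eqref{twosided}, there is $L>\Lambda$ such that $|\rho(t,\lambda)|\le1/2$ whenever $\lambda\theta(t)\ge L$. Define $s_j$ and $\delta_j$ by
\[
\sigma_j^2\,\theta(s_j)=L,\qquad(\tau+2)\delta_j=c_0\,\theta(s_j)^{-a/2}.
\]
Thus $\delta_j$ is a fixed multiple of $\sigma_j^a$. Use the data of Lemma \ref{LemPDE} with $\gamma=(1-a)/2$. By \eqref{stab}, $D^{\delta_j}>\tau\delta_j$ on $[0,s_j]$. Every terminating time $T$ under consideration therefore exceeds $s_j$, and
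\[
\|p^{\delta_j}(T)-p(T)\|=c\,\delta_j\sigma_j^\gamma\,\frac{1-\rho(T,\sigma_j^2)}{\sigma_j}\ge c\,\sigma_j^{-(1-a)/2}\to\infty .\qedhere
\]
\end{proof}

\subsection{General operator equations}

For $q\in(0,1)$ and $k=0,1,\dots$, let $I_k=(q^{k+1}\Lambda,q^k\Lambda]$. We prove lower bounds in two test settings.
\begin{itemize}
\item[(T1)] For some $q$, the spectral subspace of $K^*K$ belonging to each $I_k$ contains a unit vector $e_k$. The terminating times are the energy times, and $D=D_E$.
\item[(T2)] $P=Y=L^2(0,1)$ and $(Kp)(\sigma)=\sigma p(\sigma)$. We take $q=1/256$ and let $e_k$ be the normalized indicator function of $(16^{-k-1},16^{-k}]$. All discrepancy times are allowed as terminating times, and $D=D_M$.
\end{itemize}
Setting (T1) includes every compact operator of infinite rank with $\inf_j\sigma_{j+1}/\sigma_j>0$. For (T2) we need to know that the residual carries a fixed share of the energy at \emph{every} time. This is proved in Appendix B.

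\begin{lemma}\label{LemPoisson}
For every damping, every $t\ge0$ and every interval $J=(\varsigma/4,4\varsigma]$ with $\varsigma>0$,
\[
\frac1{|J|}\int_J\frac{\sigma^2\rho(t,\sigma^2)^2}{E_\rho(t,\sigma^2)}\,d\sigma\ge\frac1{15}.
\]
\end{lemma}

In the constructions below, $\dot p_0=0$ and $p^\dagger$ is the solution nearest to $p_0$.

\begin{proposition}\label{PropLower}
Assume (T1) or (T2). Let $\mu\ge0$ and $a=2\mu+1$.
\begin{itemize}
\item[(i)] If $p_0-p^\dagger=(K^*K)^\mu e_k$, then $\min_{[0,t]}D^2\ge\frac1{15}\inf_{\lambda\in I_k}\lambda^{a-1}E_\rho(t,\lambda)$.
\item[(ii)] If $\eta$ is tame, then for each $t$ there is $k$ with $\inf_{\lambda\in I_k}\lambda^{a-1}E_\rho(t,\lambda)\ge c\,\omega_a(t)$.
\item[(iii)] If $\theta(t)\ge2$, there is a unit vector $f^t\in Y$ with $\|R_Tf^t\|\ge c\sqrt{\theta(t)}$ for all $T\ge t$.
\end{itemize}
\end{proposition}

\begin{proof}
Assertion (i) follows from \eqref{Dspec}, the monotonicity of $E_\rho$ in time and, in (T2), Lemma \ref{LemPoisson}.

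Let $k(t)$ be the least $k\ge0$ with $q^k\Lambda\theta(t)\le1/2$. With $c_1=\min\{q^2/2,q\Lambda\}$ we have
\begin{equation}\label{block}
c_1\le\lambda\theta(t)\le1/2\qquad\text{for }\lambda\in I_{k(t)} .
\end{equation}

(ii) Since $E_\rho$ is non-increasing and $\omega_a\le1$, it suffices to consider $t\ge t_1$. Let $s$ maximize $m/\theta^a$ on $[t_1,t]$. Then $\omega_a(t)\le C\theta(s)^{-a}m(s)/m(t)$. Let $\lambda\in I_{k(s)}$, so that $E_\rho(s)\ge\lambda/4$ by Lemma \ref{LemBasic}(iii). Take $t_*$ from \eqref{split}. The maximality of $s$, Lemma \ref{LemBasic}(i) and \eqref{block} give
\[
\epsilon\sigma(t_*-s)\le\log\frac{m(t_*)}{m(s)}\le a\log\frac{\theta(t_*)}{\theta(s)}\le2a\log\Big(1+\frac{\sigma(t_*-s)}{\sqrt{c_1}}\Big).
\]
This forces $\sigma(t_*-s)\le C$, and then $m(t_*)\le Cm(s)$. Lemma \ref{LemBasic}(ii) yields $E_\rho(t_*)\ge c\lambda$. By Lemma \ref{LemMono} and \eqref{block},
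\[
\lambda^{a-1}E_\rho(t)\ge c\lambda^a\,\frac{m(t_*)}{m(t)}\ge c\,\theta(s)^{-a}\frac{m(s)}{m(t)}\ge c\,\omega_a(t).
\]

(iii) The vectors $f_k=Ke_k/\|Ke_k\|$ lie in the spectral subspaces of $KK^*$ belonging to the $I_k$. So they are orthonormal, and the $R_Tf_k$ are mutually orthogonal. Put
\[
f^t=\sum_{k\ge k(t)}\big((1-q)q^{k-k(t)}\big)^{1/2}f_k .
\]
Let $T\ge t$, so that $k(T)\ge k(t)$. On $I_{k(T)}$, Lemma \ref{LemBasic}(iii) gives $1-\rho(T,\lambda)\ge\lambda\theta(T)/4$. Hence $\|R_Tf_{k(T)}\|^2\ge c_1\theta(T)/16$. By \eqref{block}, $q^{k(T)-k(t)}\theta(T)\ge2c_1\theta(t)$, and the claim follows.
\end{proof}

We use (iii) in the following form. Suppose that $\theta(t)\ge2$ and $D\ge(\tau+2)\delta$ on $[0,t]$. Take $y^\delta=y+\delta f^t$. By \eqref{stab}, every terminating time $T$ satisfies
\begin{equation}\label{late}
T>t,\qquad\|p^\delta(T)-p(T)\|\ge c\,\delta\sqrt{\theta(t)} .
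\end{equation}

\begin{theorem}[Characterization of the damping]\label{ThmIff}
Let $\eta$ be tame. Consider SOAR with $\dot p_0\perp\mathcal N(K)$, stopped at the first time with $\chi\le0$, or at an energy time, or by any rule that selects a discrepancy time whenever one exists.
\begin{itemize}
\item[(a)] SOAR terminates and converges weakly as $\delta\to0$, for all problems \eqref{Op}, initial values and noisy data, if and only if $\theta\to\infty$ and $m/\theta$ is almost increasing.
\item[(b)] The same holds with strong convergence if and only if, in addition, $m/\theta\to\infty$.
\end{itemize}
The conditions are already necessary for $\dot p_0=0$ and any single operator in setting (T1) or (T2).
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{ThmNoisy} together with Lemma \ref{LemRoot}. For necessity we work in (T1) or (T2) and distinguish three cases.

First, let $\theta$ be bounded. Take $p_0-p^\dagger=e_k$ with $q^k\Lambda\sup\theta\le1/2$. By Lemma \ref{LemBasic}(iii), $D_M(t)\ge\|Ke_k\|/2$ for all $t$. By \eqref{sandwich}, no discrepancy time exists for small $\delta$.

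Second, suppose that $m/\theta$ is not almost increasing. For $n\ge1$ choose $s_n$ with $\theta(s_n)\omega_1(s_n)\ge4^n$; in particular $\theta(s_n)\ge4$. Let $k_n$ be given by Proposition \ref{PropLower}(ii) for $t=s_n$ and $a=1$. Put
\[
p_0-p^\dagger=\sum_k\Big(\sum_{n:\,k_n=k}2^{-n}\Big)^{1/2}e_k ,
\]
which is a unit vector. By \eqref{Dspec}, $D^2$ is the sum of the contributions of the intervals $I_k$. Hence $D^2\ge c_0\,2^{-n}\omega_1(s_n)$ on $[0,s_n]$, with $c_0>0$ independent of $n$. Define $\delta_n\to0$ by $(\tau+2)^2\delta_n^2=c_0\,2^{-n}\omega_1(s_n)$. For the data used in \eqref{late}, either no terminating time exists, or all of them satisfy
\[
\|p^{\delta_n}(T)-p^\dagger\|\ge c\,\delta_n\sqrt{\theta(s_n)}-1\ge c\,2^{n/2}-1 .
\]
An unbounded sequence does not converge weakly. This proves (a).

Third, let the condition in (a) hold, but let $m/\theta$ not tend to infinity. Being almost increasing, $m/\theta$ is then bounded. So $m\le C(1+t)^2$, and the tame function $\eta$ eventually decreases to zero. Lemma \ref{LemBasic}(ii) and Lemma \ref{LemMono} give $E_\rho(t,\lambda)\ge c/m(t)\ge c/\theta(t)$ uniformly for $\lambda\in I_0$. Take $p_0-p^\dagger=e_0$. By Proposition \ref{PropLower}(i), $D\ge c_0\theta(n)^{-1/2}$ on $[0,n]$. Put $(\tau+2)\delta_n=c_0\theta(n)^{-1/2}$. For large $n$, \eqref{late} gives $T>n$ and $\|p^{\delta_n}(T)-p(T)\|\ge c$. Since $p(T)\to p^\dagger$, the stopped solutions do not converge in norm to their weak limit $p^\dagger$.
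\end{proof}

\subsection{Convergence rates}

Let $\mu>0$ and $a=2\mu+1$, and fix a stopping rule as in Theorem \ref{ThmIff}. Denote by $\operatorname{err}_\mu(\delta)$ the supremum of $\|p^\delta(T)-p^\dagger\|$ over
\[
\dot p_0=0,\qquad p_0-p^\dagger=(K^*K)^\mu w,\quad\|w\|\le1,\qquad\|y^\delta-y\|\le\delta .
\]
For $s\le t$ we have $\omega_a(t)\le\max\{m(s)/m(t),\theta(s)^{-a}\}$. So $\omega_a\to0$ if $m,\theta\to\infty$, and we may then define
\[
\Theta_a(\delta)=\max\{\theta(t):\ \omega_a(t)\ge\delta^2\},\qquad0<\delta\le1 .
\]
From $\omega_a\ge\theta^{-a}$ we get $\Theta_a(\delta)\ge\delta^{-2/a}$.

\begin{theorem}[Worst case error]\label{ThmRates}
Let $m,\theta\to\infty$.
\begin{itemize}
\item[(i)] If $\eta$ is tame or $m/\theta^a$ is eventually non-decreasing, then $\operatorname{err}_\mu(\delta)\le C\delta\sqrt{\Theta_a(c\delta)}$ for every $K$ and all small $\delta$. If $m/\theta^a$ is also almost increasing, then $\operatorname{err}_\mu(\delta)=O(\delta^{2\mu/(2\mu+1)})$.
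\item[(ii)] If $\eta$ is tame and (T1) or (T2) holds, then $\operatorname{err}_\mu(\delta)\ge c\,\delta\sqrt{\Theta_a(C\delta)}$ for all small $\delta$. In this case $\operatorname{err}_\mu(\delta)=O(\delta^{2\mu/(2\mu+1)})$ only if $m/\theta^a$ is almost increasing.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $E_\rho(0)=\lambda$, Proposition \ref{PropUpper} and \eqref{Dspec} give $D_E^2\le C\omega_a$, uniformly in $w$. So terminating times exist, and \eqref{sandwich} implies $\theta(T)\le\Theta_a(c\delta)$ with some $c\le1$. The moment inequality, $|\rho|\le1$ and \eqref{sandwich} give
\begin{equation}\label{bias}
\|p(T)-p^\dagger\|\le\|\rho(T,K^*K)w\|^{1/a}D_M(T)^{2\mu/a}\le C\delta^{2\mu/a}.
\end{equation}
The first claim follows from \eqref{stab}, \eqref{bias} and $\delta^{2\mu/a}\le\delta\sqrt{\Theta_a(c\delta)}$. If $\omega_a\le C\theta^{-a}$, then $\Theta_a(\delta)\le C\delta^{-2/a}$, which gives the second.

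(ii) Choose $t$ with $\omega_a(t)\ge C^2\delta^2$ and $\theta(t)=\Theta_a(C\delta)$. If $C$ is large, Proposition \ref{PropLower}(i) and (ii) provide $w=e_k$ with $D\ge(\tau+2)\delta$ on $[0,t]$. By \eqref{late} and \eqref{bias},
\[
\operatorname{err}_\mu(\delta)+C'\delta^{2\mu/a}\ge c\,\delta\sqrt{\Theta_a(C\delta)} .
\]
It remains to show $\operatorname{err}_\mu(\delta)\ge c\,\delta^{2\mu/a}$. Take the least $k$ with $(q^k\Lambda)^{a/2}\le\delta$, and put $w=e_k$ and $y^\delta=Kp_0$. Then $p^\delta\equiv p_0$, and the error is at least $(q^{k+1}\Lambda)^\mu\ge q^{2\mu}\delta^{2\mu/a}$.

Finally, the optimal order now implies $\Theta_a(\delta)\le C\delta^{-2/a}$ for small $\delta$. Taking $\delta^2=\omega_a(t)$ shows that $\theta^a\omega_a$ is bounded.
\end{proof}

\section{Examples}

We write $f\asymp g$ if $cg\le f\le Cg$. The formula $\dot\theta(t)=\int_0^t\exp(-\int_s^t\eta)\,ds$ shows that a larger damping gives smaller $\dot\theta$ and $\theta$.

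\begin{example}[Nesterov damping]\label{ExN}
For $\eta=r/(1+t)$ with $r>0$ we have $m=(1+t)^r$, $\dot\theta\sim t/(r+1)$ and $\theta\sim t^2/(2r+2)$. So $m/\theta\asymp(1+t)^{r-2}$ and $\eta\theta/\dot\theta\to r/2$. Theorems \ref{ThmNoisy}, \ref{ThmSource} and \ref{ThmIff} give the following picture.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
&$0<r<2$&$r=2$&$r>2$\\\hline
Problem \eqref{BVP}, \eqref{bnoise} with $\overline{\Omega_0}\subset\Omega$&can diverge&strong&strong\\
General problem \eqref{Op}&can diverge&weak, not always strong&strong\\\hline
\end{tabular}
\end{center}
Moreover $\omega_a\asymp(1+t)^{-\min\{r,2a\}}$. In (T1) and (T2), Theorem \ref{ThmRates} gives
\[
\operatorname{err}_\mu(\delta)\asymp\delta^{\,\min\{2\mu/(2\mu+1),\ 1-2/r\}} .
\]
For the flow started at the singular point of $r/t$, the arXiv version of \citet[Theorem 3(ii)]{GHZ} states the exponent $r/(r+2)$ for $\mu>(r-2)/4$ and omits the proof. That exponent exceeds $1-2/r$, so it does not hold for the flow considered here.
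\end{example}

\begin{example}[Strong damping]\label{ExS}
Let $\liminf\eta>0$, with no regularity beyond local integrability. If $\theta\to\infty$, then $\dot\theta/\theta\to0$, so $m/\theta^a$ is eventually increasing for every $a$. Hence Smith's condition $\theta\to\infty$ is necessary and sufficient for convergence for all problems \eqref{Op}, and it gives order optimality for all $\mu>0$. For $\eta=(1+t)^\gamma$ with $\gamma>-1$, l'H\^opital's rule gives $\dot\theta\sim1/\eta$. If $-1<\gamma\le1$, then $\theta\to\infty$ and $\eta\theta/\dot\theta\to\infty$, so SOAR is strongly convergent and order optimal for all $\mu$. If $\gamma>1$, it may fail to terminate.
\end{example}

\begin{example}[Oscillating damping]
Let $0<r_1\le(1+t)\eta(t)\le r_2$, with $\eta$ not necessarily tame. Comparison with Example \ref{ExN} gives $\theta\to\infty$ and $\liminf\eta\theta/\dot\theta\ge r_1(r_1+1)/(2r_2+2)$. So $\eta$ is strictly admissible if $r_1(r_1+1)>2r_2+2$. An instance is $\eta=(5+\sin t)/(1+t)$.
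\end{example}

\begin{example}[More damping can destroy convergence]
Let $\ell$ be positive and non-increasing with $\liminf\sqrt t\,\ell(t)=0$, such as $\ell=100/(1+t)$. Put $s_0=0$, and choose $s_{n}\ge s_{n-1}+1$ with $\ell(s_n)^2(1+s_n/\ell(s_{n-1}))\le1/n$. Let $\eta=\ell(s_n)$ on $[s_n,s_{n+1})$. Then $\eta$ is non-increasing and $\eta\ge\ell$. On $[0,s_n]$ we have $\dot\theta\le1/\ell(s_{n-1})$, so $\ell(s_n)^2\theta(s_n)\le1/n$. Over the next $1/\ell(s_n)$ units of time, $m$ grows by a factor of at most $\mathrm e$. Meanwhile $\theta$ reaches at least $1/(2\mathrm e\,\ell(s_n)^2)\ge n\theta(s_n)/(2\mathrm e)$. So $m/\theta$ is not almost increasing, and weak convergence fails in (T1) and (T2).

In contrast, every non-increasing $\eta\ge c/\sqrt{1+t}$ is strictly admissible. Indeed, $\theta\to\infty$ because $\eta$ is bounded. If $\eta\not\to0$, Example \ref{ExS} applies. If $\eta\to0$, then $\dot\theta\to\infty$, and $\eta\theta/\dot\theta\ge\eta\sqrt{\theta/2}\to\infty$. Thus the critical pointwise lower bound for non-increasing dampings has order $t^{-1/2}$.
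\end{example}

\begin{example}[Tameness cannot be omitted]\label{ExOn}
We use intermittent damping, a classical source of counterexamples \citep[cf.][]{Hatvani}. Let $\lambda=1$, $s_3=\pi$ and $\eta=0$ on $[0,s_3)$. For $n\ge3$ put $\eta=3\cdot2^n/n$ on $[s_n,s_n+2^{-n}]$. Then put $\eta=0$ until the first zero $s_{n+1}$ of $\dot\rho$ after $s_n+1$. Since $1\le s_{n+1}-s_n\le1+\pi$, we have $m\asymp(1+t)^3$ and $\theta\asymp(1+t)^2$. So the conditions on $m$ and $\theta$ in Theorem \ref{ThmIff}(b) hold. During the $n$th pulse, $|\dot\rho|\le2^{-n}E_\rho(s_n)^{1/2}$, and hence $E_\rho(s_{n+1})\ge(1-2\cdot4^{-n})E_\rho(s_n)$. The energy thus has a positive limit. If $K$ has the singular value $1$ and the flow starts at rest with its error along the corresponding singular vector, then $\chi_{TE}$ has no root for small $\delta$.
\end{example}

\section{Conclusions}

The convergence of SOAR under the two discrepancy principles is decided by a comparison of $m$, which measures dissipation, with $\theta$, which measures the amplification of noise. For tame dampings this gives necessary and sufficient conditions for weak convergence, strong convergence and order optimality for all linear problems. For the inverse source problem with an interior source region and damping $r/t$, the exact range of convergence is $r\ge2$, and the convergence is strong throughout this range.

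Three questions remain. For dampings that are not tame, we have sufficient conditions for convergence and for divergence, but no characterization. In Theorem \ref{ThmSource}, divergence at the first root of $\chi$ uses a suitably chosen initial velocity, and we have not decided whether it occurs with $\dot p_0=0$ in every geometry. Finally, all our results concern the continuous flow and not its discretizations.

\begin{thebibliography}{99}

\bibitem[Bo\c t et al.(2022)]{BDES}
{\sc Bo\c t, R., Dong, G., Elbau, P. \& Scherzer, O.} (2022) Convergence rates of first- and higher-order dynamics for solving linear ill-posed problems. {\em Found. Comput. Math.}, {\bf 22}, 1567--1629. arXiv:1812.09343.

\bibitem[Cabot et al.(2009)]{CEG}
{\sc Cabot, A., Engler, H. \& Gadat, S.} (2009) On the long time behavior of second order differential equations with asymptotically small dissipation. {\em Trans. Amer. Math. Soc.}, {\bf 361}, 5983--6017.

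\bibitem[Cheng et al.(2014)]{Cheng}
{\sc Cheng, X., Gong, R., Han, W. \& Zheng, X.} (2014) A novel coupled complex boundary method for inverse source problems. {\em Inverse Problems}, {\bf 30}, 055002.

\bibitem[Denisov(2006)]{Denisov}
{\sc Denisov, S.} (2006) Continuous analogs of polynomials orthogonal on the unit circle and Krein systems. {\em Int. Math. Res. Surv.}, Art. ID 54517.

\bibitem[Engl et al.(1996)]{EHN}
{\sc Engl, H., Hanke, M. \& Neubauer, A.} (1996) {\em Regularization of Inverse Problems}. Dordrecht: Kluwer.

\bibitem[Ghisi \& Gobbino(2023)]{GG}
{\sc Ghisi, M. \& Gobbino, M.} (2023) Resonance effects for linear wave equations with scale invariant oscillating damping. Preprint.

\bibitem[Gong et al.(2020)]{GHZ}
{\sc Gong, R., Hofmann, B. \& Zhang, Y.} (2020) A new class of accelerated regularization methods, with application to bioluminescence tomography. {\em Inverse Problems}, {\bf 36}, 055013. arXiv:1903.05972.

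\bibitem[Gong \& Huang(2022)]{GH}
{\sc Gong, R. \& Huang, Q.} (2022) Solving severely ill-posed linear systems with time discretization based iterative regularization methods. arXiv:2204.02868.

\bibitem[Hatvani(1996)]{Hatvani}
{\sc Hatvani, L.} (1996) Integral conditions on the asymptotic stability for the damped linear oscillator with small damping. {\em Proc. Amer. Math. Soc.}, {\bf 124}, 415--422.

\bibitem[Hatvani et al.(1995)]{HKT}
{\sc Hatvani, L., Krisztin, T. \& Totik, V.} (1995) A necessary and sufficient condition for the asymptotic stability of the damped oscillator. {\em J. Differential Equations}, {\bf 119}, 209--223.

\bibitem[Kindermann(2021)]{Kindermann}
{\sc Kindermann, S.} (2021) Optimal-order convergence of Nesterov acceleration for linear ill-posed problems. {\em Inverse Problems}, {\bf 37}, 065002. arXiv:2101.08168.

\bibitem[Smith(1961)]{Smith}
{\sc Smith, R. A.} (1961) Asymptotic stability of $x''+a(t)x'+x=0$. {\em Quart. J. Math. Oxford (2)}, {\bf 12}, 123--126.

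\bibitem[Wirth(2004)]{W04}
{\sc Wirth, J.} (2004) Solution representations for a wave equation with weak dissipation. {\em Math. Methods Appl. Sci.}, {\bf 27}, 101--124.

\bibitem[Wirth(2006)]{W06}
{\sc Wirth, J.} (2006) Wave equations with time-dependent dissipation I. Non-effective dissipation. {\em J. Differential Equations}, {\bf 222}, 487--514.

\bibitem[Wirth(2007)]{W07}
{\sc Wirth, J.} (2007) Wave equations with time-dependent dissipation II. Effective dissipation. {\em J. Differential Equations}, {\bf 232}, 74--103.

\bibitem[Zhang \& Gong(2020)]{ZG}
{\sc Zhang, Y. \& Gong, R.} (2020) Second order asymptotical regularization methods for inverse problems in partial differential equations. {\em J. Comput. Appl. Math.}, {\bf 375}, 112798. arXiv:1809.04971.

\bibitem[Zhang \& Hofmann(2020)]{ZH}
{\sc Zhang, Y. \& Hofmann, B.} (2020) On the second-order asymptotical regularization of linear ill-posed inverse problems. {\em Appl. Anal.}, {\bf 99}, 1000--1025. arXiv:1804.06735.

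\end{thebibliography}

\section*{Appendix A. Proof of Lemma \ref{LemPhase}}

Let $(\sigma_j;\varphi_j,\psi_j)$ be the singular system of $K$, and fix an integer $N\ge6/(a-a_1)$. Constants in this appendix may depend on $N$. Choose $(\zeta_j,\zeta_j')$, $j=1,\dots,N$, independently and uniformly in the unit disc, and put
\[
p_0=K^\dagger y+\sum_{j\le N}\zeta_j\varphi_j,\qquad\dot p_0=\sum_{j\le N}\zeta_j'\varphi_j .
\]
Then $p(t)=K^\dagger y+\sum_{j\le N}\xi_j(t)\varphi_j$, where $\xi_j$ solves \eqref{scalar} with $\lambda=\sigma_j^2$ and initial values $(\zeta_j,\zeta_j')$. By Lemma \ref{LemBasic}(ii), $p(t)$ is bounded, and $X(t)=\max_j|\xi_j(t)|$ is Lipschitz with constant $\sqrt{1+\Lambda}$. Also $D_M\ge\sigma_NX$.

By \eqref{twosided}, the matrix that maps $(\zeta_j,\zeta_j')$ to $(\xi_j(t),\dot\xi_j(t))$ has smallest singular value at least $c\,\theta(t)^{-a_1/2}$. Its first row has at least this length. Therefore $\mathbb P(|\xi_j(t)|\le h)\le Ch\,\theta(t)^{a_1/2}$ for $h>0$. By independence,
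\[
\mathbb P\big(X(t)\le h\big)\le C\,h^N\theta(t)^{Na_1/2}.
\]

Let $\kappa\in(0,1)$ and $h_n=\kappa\,\theta(n)^{-a/2}$ for $n\ge1$. Then $h_n\ge\kappa/(1+n)$ by Lemma \ref{LemBasic}(i). So there is a deterministic grid of at most $Cn/\kappa$ points in $[n-1,n]$ such that $\min_{[n-1,n]}X\le h_n$ implies $X\le2h_n$ at a grid point. Using $\theta(n)\ge cn$, we get
\[
\mathbb P\Big(\min_{[n-1,n]}X\le h_n\Big)\le C\kappa^{N-1}\,n\,\theta(n)^{-N(a-a_1)/2}\le C\kappa^{N-1}n^{-2},
\]
with $C$ independent of $\kappa$ and $n$. For small $\kappa$ these probabilities sum to less than one. Hence there are initial values with $X>h_n$ on $[n-1,n]$ for every $n$. On this interval $\theta(n)\le4\theta(t)$ by Lemma \ref{LemBasic}(i). Thus $D_M(t)\ge c\,\theta(t)^{-a/2}$ for all $t\ge0$. \qed

\section*{Appendix B. Proof of Lemma \ref{LemPoisson}}

For $\sigma\in\mathbb C$, let $z_\pm(t,\sigma)$ solve
\[
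\dot z_+=i\sigma z_++\frac\eta2z_-,\qquad\dot z_-=-i\sigma z_-+\frac\eta2z_+,\qquad z_\pm(0,\sigma)=1 .
\]
These functions are entire in $\sigma$, and by uniqueness they never vanish simultaneously. For real $\sigma\ne0$, substitution shows that $z_\pm=\sqrt m\,(\rho\mp i\dot\rho/\sigma)$ with $\rho=\rho(t,\sigma^2)$. As for Krein systems, the coupling terms cancel in
\[
\frac d{dt}\big(|z_-|^2-|z_+|^2\big)=2\operatorname{Im}\sigma\,\big(|z_-|^2+|z_+|^2\big).
\]
So $|z_+|\le|z_-|$ and $z_-\ne0$ for $\operatorname{Im}\sigma\ge0$. For fixed $t$, the function $B=z_+/z_-$ is therefore holomorphic in the upper half-plane, continuous up to the real axis, and bounded by one.

At $\sigma=i\varsigma$ the system is real with non-negative off-diagonal coefficients. Hence $z_\pm>0$ there, and $B(i\varsigma)>0$. For real $\sigma\ne0$,
\[
F(\sigma):=\frac{1+\operatorname{Re}B(\sigma)}2=\frac{\sigma^2\rho^2}{\sigma^2\rho^2+\dot\rho^2}
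\]
is even and takes values in $[0,1]$. Poisson's formula gives
\[
\int_0^\infty\frac{\varsigma\,F(\sigma)}{\sigma^2+\varsigma^2}\,d\sigma=\frac\pi2\cdot\frac{1+B(i\varsigma)}2\ge\frac\pi4 .
\]
The part of this integral outside $J$ is at most $2\arctan(1/4)\le1/2$. On $J$ we have $\varsigma/(\sigma^2+\varsigma^2)\le1/\varsigma$. Thus $\int_JF\ge(\pi/4-1/2)\varsigma\ge\varsigma/4=|J|/15$. \qed

\end{document}
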